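# Symmetric Entropic Affinities Have No Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric entropic affinities, the input graphs of SNEkhorn, are meant to give every sample the same effective number of neighbors $\xi$, called the perplexity. The convex program that defines them bounds each perplexity only from below. We ask how large a perplexity can become, and how many samples can exceed the target at once. For squared Euclidean costs, in any dimension and for any number $n$ of samples, we prove that every perplexity is smaller than $e\xi$ and that fewer than $n/\log\xi$ of them differ from $\xi$. For $\xi\ge3$, both bounds are optimal within a factor of three, already on the real line. The proof uses only an averaged triangle inequality, which is also necessary for costs that add up over features. The usual exponent is critical: with the cost $\|x-y\|_2^p$ and any $p>2$, perplexities are unbounded and nearly half of the samples can miss the target.

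## 1 Introduction

Neighborhood graphs in high dimension tend to contain *hubs*, samples that are selected as neighbors by a large part of the dataset [5]. Fixing the number of neighbors that each point selects does not limit how often a point is selected. Once the graph is made symmetric, a hub inherits all of these edges.

**Entropic Affinities and Symmetry.** SNE [3] tunes one bandwidth per sample so that each row of the affinity has perplexity $\xi$. t-SNE [4] averages this matrix with its transpose, which lets hubs appear. Van Assel, Vayer, Flamary and Courty [1] proposed to take instead the cheapest symmetric doubly stochastic matrix whose rows have perplexity *at least* $\xi$. This is the symmetric entropic affinity $\mathbf P^{\mathrm{se}}$.

**Can It Have Hubs?** Double stochasticity fixes the total weight of a row, but allows that weight to be spread over the whole dataset. One might expect this to happen: a central point is a cheap neighbor for everyone, and the program does not penalize surplus entropy. To our knowledge, the size of this surplus has not been studied. A likely reason is the statement in [1, Proposition 4] that at most one row has a surplus, which turns out to be incorrect (Remark 3).

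**Contributions.** In Section 3 we bound the size of the surplus and the number of rows that have one, with no assumption on the positions of the samples. In Section 4 we show that the worst-case proportion of such rows has exact order $1/\log\xi$ in every dimension, and that the worst-case ratio to the target does not tend to $1$ as $\xi$ grows. We then characterize the additive costs that admit dimension-free bounds. All proofs are in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\varphi(x)=-x\log x$, with $\varphi(0)=0$. For a nonnegative vector, $\mathrm H(\mathbf p)=\sum_j\varphi(p_j)$. On probability vectors, the entropy used in [1] is $\mathrm H+1$. A *cost* on a set $\mathcal X$ is a symmetric function $c\ge0$ that vanishes exactly on the diagonal. A dataset consists of distinct points $x_1,\dots,x_n\in\mathcal X$, and $C_{ij}=c(x_i,x_j)$. Throughout, $\xi\in(1,n)$ is real and $h=\log\xi$.

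## 2 Symmetric Entropic Affinities, Duality and Stars

The affinity $\mathbf P^{\mathrm{se}}$ of [1] solves

$$\min_{\mathbf P\in\mathbb R_+^{n\times n}}\langle\mathbf P,\mathbf C\rangle\quad\text{s.t.}\quad \mathbf P=\mathbf P^\top,\quad \mathbf P\mathbf 1=\mathbf 1,\quad \forall i,\ \mathrm H(\mathbf P_{i:})\ge h. \tag{SEA}$$

The perplexity of point $i$ is $\xi_i=\exp \mathrm H(\mathbf P^{\mathrm{se}}_{i:})$. We call $i$ *unsaturated* if $\xi_i>\xi$.

**Optimality Conditions.** Formula (ii) below is from [1]. Condition (iii) accounts for the nonnegativity constraints.

**Proposition 1.** *Problem (SEA) has a unique solution. A feasible $\mathbf P$ is this solution if and only if there exist $\boldsymbol\gamma\in\mathbb R_+^n$ and $\boldsymbol\lambda\in\mathbb R^n$ such that:*

- *(i) if $\gamma_i>0$, then $\mathrm H(\mathbf P_{i:})=h$;*
- *(ii) if $\gamma_i+\gamma_j>0$, then $P_{ij}=\exp\big((\lambda_i+\lambda_j-2C_{ij})/(\gamma_i+\gamma_j)\big)$;*
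- *(iii) if $\gamma_i=0$, then $\lambda_i\le0$, $\lambda_iP_{ii}=0$, and $P_{ij}=0$ for every $j\ne i$ with $\gamma_j=0$.*

We fix such multipliers and set
$$U=\{i:\gamma_i=0\},\qquad V=\{i:\gamma_i>0\}.$$
Every unsaturated point lies in $U$. The set $V$ is nonempty, since otherwise (iii) would force $\mathbf P=\mathbf I$.

**Stars.** A *star* has $u$ centers and $N$ leaves. The cost is $1$ between a center and a leaf, $2\kappa$ between two leaves, and any positive number between two centers. For $t\in(0,1)$, put $Z=1+ut+(N-1)t^\kappa$. For distinct centers $\ell,\ell'$ and distinct leaves $j,k$, define

$$P_{jj}=\frac1Z,\quad P_{jk}=\frac{t^\kappa}Z,\quad P_{\ell j}=P_{j\ell}=\frac tZ,\quad P_{\ell\ell}=1-\frac{Nt}Z,\quad P_{\ell\ell'}=0. \tag{Star}$$

**Lemma 2.** *Suppose that $Nt\le Z$ and that the entropy of a center row is at least that of a leaf row. Then (Star) solves (SEA), with $h$ equal to the entropy of a leaf row.*

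For the squared distance, $\{-1,0,1\}$ is a star with $u=1$ and $N=\kappa=2$. Up to order, its leaf and center rows are proportional to $(1,t,t^2)$ and $(1-t+t^2,t,t)$. The pair $(t,1-t+t^2)$ has the same sum as $(1,t^2)$, and its entries lie strictly between $t^2$ and $1$. By strict concavity of $\varphi$, the center has the larger entropy. Letting $t$ vary shows that **the middle point is unsaturated for every $\xi\in(1,3)$**.

We will use two exact instances, both with $\xi<3$.

| Dataset | $\kappa$ | $t$ | Leaf row | Center row | $\xi_{\mathrm{center}}/\xi$ |
|---|---|---|---|---|---|
| $\{-1,0,1\}$ | $2$ | $1/5$ | $(25,5,1)/31$ | $(21,5,5)/31$ | $(5^{45}/21^{21})^{1/31}>1.31$ |
| Regular tetrahedron and its centroid | $4/3$ | $1/8$ | $(16,2,1,1,1)/21$ | $(13,2,2,2,2)/21$ | $(2^{58}/13^{13})^{1/21}>1.38$ |

*Table 1: Two Euclidean stars.*

**Remark 3.** Take $\xi=2$ and the six points $-1,0,1,L-1,L,L+1$. For large $L$, both $0$ and $L$ are unsaturated (see the proof of Lemma 12(a)). So the claim that at least $n-1$ rows are always saturated fails. Its proof in [1] imposes stationarity at every entry, which is not valid at the zero entries described in (iii).

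## 3 Dimension-Free Control of the Perplexities

### 3.1 The Main Inequality

We say that $c$ satisfies the *averaged triangle inequality* if

$$\mathbb E\,c(X,X')\le2\,\mathbb E\,c(X,o) \tag{AT}$$

for every $o\in\mathcal X$ and all independent, identically distributed, finitely supported $X,X'$. Equivalently, for all points $o,y_1,\dots,y_r$ and all $\mathbf v\in\mathbb R_+^r$,

$$\sum_{j,k}v_jv_k\big(c(o,y_j)+c(o,y_k)-c(y_j,y_k)\big)\ge0. \tag{1}$$

For the squared Euclidean distance, the left side equals $2\|\sum_jv_j(y_j-o)\|_2^2$, so (AT) holds. It also holds for $\|x-y\|_2^p$ with $0<p\le2$, because $\mathbb R^d$ with the distance $\|x-y\|_2^{p/2}$ embeds isometrically in a Hilbert space [9].

**Theorem 4 (No hubs).** *Let $c$ satisfy (AT). For every dataset and every nonempty set $T$ of unsaturated points,*

$$\frac1{|T|}\sum_{\ell\in T}\log\frac{\xi_\ell}{\xi}\;+\;\frac{|T|}{n}\log\xi\;<\;1. \tag{2}$$

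*In particular, $\xi\le\xi_i<e\xi$ for all $i$, and fewer than $n/\log\xi$ points are unsaturated. If all entries of $\mathbf P^{\mathrm{se}}$ are at most $\rho$, then also*

$$\frac1{|T|}\sum_{\ell\in T}\log\frac{\xi_\ell}{\xi}\;+\;\frac{2|T|}{n}\;\le\;e\rho. \tag{3}$$

Inequality (3) is useful when the rows are well spread. If the entries are $O(1/\xi)$, then every perplexity is $\xi+O(1)$, and only $O(n/\xi)$ points are unsaturated.

**Remark 5.** The symmetrization used by t-SNE has no such guarantee. Take the origin and $N$ orthonormal vectors, with $\xi$ fixed and $N\to\infty$. In the entropic affinity as defined in [1], a leaf row is proportional to $(1,t,t^2,\dots,t^2)$, and its entropy constraint gives $t^2\sim h/(N\log N)$. The origin therefore receives a total weight asymptotic to $Nt$, which diverges. After averaging with the transpose and normalizing, its row has perplexity $N^{1-o(1)}$. On the same data, $\mathbf P^{\mathrm{se}}$ stays below $e\xi$.

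### 3.2 Domination by Saturated Rows

The first ingredient compares a row of $U$ with rows of $V$, whose entropies are known. Write $\mathbf P=\mathbf P^{\mathrm{se}}$ and attach to each $j\in V$ the function

$$p_j(o)=\exp\Big(\frac{\lambda_j-2c(o,x_j)}{\gamma_j}\Big)=P_{jj}\,e^{-2c(o,x_j)/\gamma_j},\qquad o\in\mathcal X.$$

By (ii) and (iii),
$$P_{\ell j}\le p_j(x_\ell)\qquad(\ell\in U,\ j\in V). \tag{4}$$

**Proposition 6 (Domination).** *Let $c$ satisfy (AT). For every $o\in\mathcal X$ and every nonempty $A\subset V$, there is a probability vector $\mathbf w$ on $A$ such that*
$$p_j(o)\le\prod_{k\in A}P_{kj}^{\,w_k}\qquad\text{for all }j\in A.$$

Thus, off the diagonal, an unsaturated row lies below a geometric mean of saturated rows. This holds however different the bandwidths $\gamma_j$ are.

**Remark 7.** Proposition 6 is informative even when every row is saturated. Take $A=V$, bound the geometric mean by the arithmetic mean, and sum over $j$. For squared Euclidean costs this gives
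$$\sum_{j\in V}P_{jj}\exp\big(-2\|x-x_j\|_2^2/\gamma_j\big)\le1\qquad\text{for all }x\in\mathbb R^d.$$
This is a weighted counterpart of Stone's lemma [6] on the overlap of nearest-neighbor balls. Stone's constant grows exponentially with $d$, whereas here it is $1$.

### 3.3 Counting the Unsaturated Rows

The second ingredient combines symmetry with the freedom to choose $A$.

**Lemma 8.** *Let $\mathbf E$ be a symmetric nonnegative matrix indexed by a disjoint union $T\sqcup V$ of nonempty finite sets. Suppose that the rows indexed by $V$ have sums at most $R$, and put $b_j=\frac1{|T|}\sum_{\ell\in T}E_{\ell j}$ for $j\in V$. Suppose also that every nonempty $A\subset V$ supports a probability vector $\mathbf w^A$ with $(\mathbf E\mathbf w^A)_j\ge b_j$ for all $j\in A$. Then*
$$\sum_{j\in V}b_j\le R\Big(1-\frac{|T|}{|T|+|V|}\Big).$$

We apply this to $E_{ij}=F(P_{ij})$, where $F$ is a modification of $\varphi$ that is increasing in $x$ and convex in $\log x$. These two properties turn Proposition 6 into the hypothesis of the lemma. The modification changes the relevant row sums by bounded amounts, which produce the constant $1$ in (2).

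## 4 Optimality of the Bounds and of the Assumption

**Squared Euclidean costs.** Let $K_d(\xi)$ be the supremum of $\max_i\xi_i/\xi$ over all datasets of more than $\xi$ points in $\mathbb R^d$. Let $f_d(\xi)$ be the supremum of the proportion of unsaturated points.

**Theorem 9 (Sharpness).** *For every $d\ge1$, the functions $K_d(\xi)$ and $f_d(\xi)\log\xi$ are nondecreasing on $(1,\infty)$. For $\xi\ge3$,*
$$1.31\le K_d(\xi)\le e,\qquad \frac{\log3}{3\log\xi}\le f_d(\xi)\le\frac1{\log\xi},$$
*and $K_d(\xi)\ge1.38$ if $d\ge3$. In particular, $f_d(\xi)\log\xi$ converges to a limit in $[0.366,1]$ as $\xi\to\infty$.*

The construction takes many distant copies of a small dataset and adds outliers at increasing scales. The outliers supply most of the entropy of each row, so each copy behaves as if its target perplexity were small.

**Other costs.** A cost $c$ on single features induces the cost $c_d(x,y)=\sum_{s=1}^dc(x_s,y_s)$ on $\mathcal X^d$. If $c$ satisfies (AT), then so does $c_d$, and Theorem 4 holds for every $d$. Otherwise both of its conclusions fail.

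**Theorem 10 (Necessity of (AT)).** *Suppose that $c$ violates (AT). For every $\xi>1$ and $\theta\in(0,1)$, there is a sequence of datasets in $(\mathcal X^d,c_d)$, with growing $d$, in which a proportion tending to $\theta/(1+\theta)$ of the points have perplexity tending to $\xi^{1/\theta}$. The same holds in $\mathbb R^d$ for the cost $\|x-y\|_2^p$ with $p>2$.*

*For any cost and any $h>1/e$, the proportion of unsaturated points is at most $h/(2h-1/e)$.*

Small $\theta$ gives arbitrarily large perplexities, and $\theta$ near $1$ makes almost half of the points unsaturated. The feature cost $|s-t|^p$ violates (AT) for $p>2$, as seen with $X$ uniform on $\{-1,1\}$ and $o=0$. Hence $p=2$ is the threshold for both $\|x-y\|_p^p$ and $\|x-y\|_2^p$.

| Cost | Worst ratio $\xi_i/\xi$ | Worst proportion of unsaturated points |
|---|---|---|
| Squared Euclidean, any $d\ge1$ | between $1.31$ and $e$ | between $0.366/\log\xi$ and $1/\log\xi$ |
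| Any cost satisfying (AT) | at most $e$ | at most $1/\log\xi$ |
| Additive, violating (AT), $d$ unrestricted | $\infty$ | $1/2+O(1/\log\xi)$ |

*Table 2: Worst-case behavior of $\mathbf P^{\mathrm{se}}$ for $\xi\ge3$.*

**Related work.** The closest work is [1], which introduced (SEA) and its dual. Its extension to general transport problems [2] allows for vanishing multipliers, but does not bound their number or the resulting surplus. A recent application [8] describes the affinity as having fixed perplexity, and Theorem 4 quantifies how far this can be assumed. Sinkhorn normalization has been used against heteroskedastic noise [7] and against hubness in retrieval [13]. It equalizes the weights of the rows rather than their perplexities. Recent studies of t-SNE [14, 15, 16] concern its own affinities and embeddings rather than (SEA).

Several tools are borrowed. Moment inequalities of the same kind as (AT) are studied in [10]. Passing from copositivity to a dominating vector by a minimax argument is classical in linear complementarity [11]. The process in the proof of Lemma 8 is modeled on the eating algorithm of Bogomolnaia and Moulin [12].

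## 5 Conclusion

For squared Euclidean costs, the one-sided constraints of (SEA) give two-sided control of every perplexity, uniformly in the dimension and the sample size. The averaged triangle inequality explains this, and among additive costs it is exactly the condition required.

We have not determined the exact limits of $K_d(\xi)$ and $f_d(\xi)\log\xi$. Our lower bounds also use datasets with widely separated scales, and inequality (3) shows that better guarantees hold whenever no entry of the affinity is large.

## A Proofs

### A.1 Proof of Proposition 1 and Lemma 2

The feasible set is compact and convex. It contains $\mathbf 1\mathbf 1^\top/n$, which has positive entries and satisfies the entropy constraints strictly. Hence a solution exists and Slater's condition holds.

Write the entropy constraints as $\sum_j(\varphi(P_{ij})+P_{ij})\ge h+1$. Up to terms independent of $\mathbf P$, the Lagrangian on symmetric nonnegative matrices is
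$$\frac12\sum_{i,j}\Big[(2C_{ij}-\lambda_i-\lambda_j)P_{ij}+(\gamma_i+\gamma_j)(P_{ij}\log P_{ij}-P_{ij})\Big].$$
A feasible $\mathbf P$ is optimal if and only if, for some $\boldsymbol\gamma\ge0$ and $\boldsymbol\lambda$, it satisfies (i) and minimizes this expression. The same multipliers then serve for every solution.

The minimization separates over unordered pairs.

- If $\gamma_i+\gamma_j>0$, the unique minimizer is given by (ii).
- If $\gamma_i=0$, the diagonal term is $-\lambda_iP_{ii}$. It is minimal exactly when $\lambda_i\le0$ and $\lambda_iP_{ii}=0$.
- If $\gamma_i=\gamma_j=0$ and $i\ne j$, the coefficient $2C_{ij}-\lambda_i-\lambda_j$ is then positive, so the minimizer is $P_{ij}=0$.

The multipliers determine all off-diagonal entries, and the row sums determine the diagonal. This proves uniqueness.

For Lemma 2, take $\gamma_\ell=\lambda_\ell=0$ at the centers. At the leaves take $\gamma_j=2/\log(1/t)$ and $\lambda_j=-\gamma_j\log Z$. Then (Star) is feasible and satisfies (i)–(iii). ∎

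### A.2 Proof of Proposition 6

For $j,k\in A$, put $B_{kj}=\log\big(P_{kj}/p_j(o)\big)$. By (ii), which also applies when $j=k$,
$$\gamma_jB_{kj}+\gamma_kB_{jk}=2\big(c(o,x_j)+c(o,x_k)-C_{jk}\big).$$
Let $\mathbf a$ be any probability vector on $A$, and set $v_j=a_j/\gamma_j$. Multiply the identity by $v_jv_k$ and sum. By (1),
$$0\le\sum_{j,k\in A}v_jv_k(\gamma_jB_{kj}+\gamma_kB_{jk})=2\sum_{k\in A}v_k(\mathbf B\mathbf a)_k.$$
Since $\mathbf v$ is nonnegative and nonzero, $\max_k(\mathbf B\mathbf a)_k\ge0$. Von Neumann's minimax theorem, over probability vectors on $A$, now gives
$$\max_{\mathbf w}\min_{\mathbf a}\mathbf w^\top\mathbf B\mathbf a=\min_{\mathbf a}\max_{\mathbf w}\mathbf w^\top\mathbf B\mathbf a\ge0.$$
A maximizer $\mathbf w$ satisfies $\sum_kw_k\log P_{kj}\ge\log p_j(o)$ for every $j\in A$. ∎

### A.3 Proof of Lemma 8

Let $u=|T|$ and $n'=|T|+|V|$. We define a path $\boldsymbol\mu(s)\in[0,1]^{T\sqcup V}$ for $u\le s\le n'$. It starts from the indicator vector of $T$ and moves with velocity $\mathbf w^{A(s)}$, where
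$$A(s)=\{j:\mu_j(s)<1\}.$$
The velocity changes only when a coordinate reaches $1$, so the path has finitely many linear pieces. Its total mass at time $s$ is $s$, and it ends at $\boldsymbol\mu(n')=\mathbf 1$.

If $k\in A(s)$, then $k$ belongs to all the earlier sets. The quantity $(\mathbf E\boldsymbol\mu)_k$ therefore starts at $ub_k$ and grows at rate at least $b_k$ up to time $s$. Thus
$$(\mathbf E\boldsymbol\mu(s))_k\ge s\,b_k\qquad(k\in A(s)).$$

Put $S(s)=\sum_{j\in V}(1-\mu_j(s))b_j$. Inside a linear piece, both $\mathbf w=\mathbf w^{A(s)}$ and $\mathbf 1-\boldsymbol\mu$ are supported on $A(s)$. By symmetry of $\mathbf E$,
$$R\ge\mathbf w^\top\mathbf E\mathbf 1=\mathbf w^\top\mathbf E\boldsymbol\mu+(\mathbf 1-\boldsymbol\mu)^\top\mathbf E\mathbf w\ge s\sum_kw_kb_k+S(s)=-sS'(s)+S(s).$$
Hence the continuous function $(R-S(s))/s$ is nonincreasing. Since $S(n')=0$ and $S(u)=\sum_jb_j$, we obtain $R/n'\le(R-\sum_jb_j)/u$, which is the claim. ∎

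### A.4 Proof of Theorem 4

Let
$$F(x)=x\log(e\tau/x)+\beta x^2,\qquad F(0)=0.$$
We use two choices of parameters.

- For (2), take $\tau=\beta=1/2$ and $x\in(0,1]$. Then $F'(x)=x-\log(2x)\ge1-\log2>0$ and $(xF'(x))'=2x-1-\log(2x)\ge0$.
- For (3), take $\tau=e\rho$, $\beta=0$ and $x\in(0,\rho]$. Then $F'(x)=1+\log(\rho/x)>0$ and $(xF'(x))'=\log(\rho/x)\ge0$.

In both cases, on an interval containing all positive entries of $\mathbf P$, the function $F$ is nonnegative, increasing, and convex in $\log x$.

Set $E_{ij}=F(P_{ij})$ on $T\sqcup V$. Let $\ell\in T\subset U$ and let $A\subset V$ be nonempty. By (4), Proposition 6 and Jensen's inequality, there is a probability vector $\mathbf w$ on $A$ with
$$E_{\ell j}\le F\Big(\prod_kP_{kj}^{\,w_k}\Big)\le\sum_kw_kE_{kj}\qquad(j\in A).$$
Averaging these vectors over $\ell\in T$ gives the vector $\mathbf w^A$ required by Lemma 8.

Each row $k\in V$ has entropy $h$, so
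$$\sum_{j\in T\sqcup V}E_{kj}\le\sum_{j=1}^nF(P_{kj})\le h+\log(e\tau)+\beta=:R.$$
By (iii), each row $\ell\in T$ is supported on $V\cup\{\ell\}$. Since $x\log(e\tau/x)\le\tau$ for all $x\ge0$, removing the diagonal term gives
$$\sum_{j\in V}E_{\ell j}\ge\log\xi_\ell+\log(e\tau)-\tau.$$

We apply Lemma 8 and use $R\ge0$ and $|T|+|V|\le n$. This yields
$$\frac1{|T|}\sum_{\ell\in T}\log\frac{\xi_\ell}\xi+R\,\frac{|T|}n\le\tau+\beta.$$
With the first choice, $R=h+\frac32-\log2>h$, which proves (2). With the second, $R=h+2+\log\rho$. A row of entropy $h$ has an entry of size at least $e^{-h}$, so $R\ge2$, which proves (3).

The two consequences of (2) follow by taking for $T$ a single unsaturated point, and then the set of all of them. ∎

### A.5 Proof of Theorem 9

**Lemma 11 (Stability).** *Fix $\mathbf C$ and $h\in(0,\log n)$. Let $\mathbf P(\mathbf r,\boldsymbol\eta)$ minimize $\langle\mathbf P,\mathbf C\rangle$ over symmetric nonnegative matrices with $\mathbf P\mathbf 1=\mathbf r$ and $\mathrm H(\mathbf P_{i:})\ge\eta_i$ for all $i$. Then $\mathbf P(\mathbf r,\boldsymbol\eta)\to\mathbf P^{\mathrm{se}}$ as $(\mathbf r,\boldsymbol\eta)\to(\mathbf 1,h\mathbf 1)$.*

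*Proof.* The minimizers are bounded, and every limit point is feasible for (SEA). For $s\in(0,1)$, the matrix $\mathbf P_s=(1-s)\mathbf P^{\mathrm{se}}+s\mathbf 1\mathbf 1^\top/n$ has positive entries and row entropies greater than $h$. Thus $\mathbf P_s+\operatorname{diag}(\mathbf r-\mathbf 1)$ is eventually feasible for the perturbed problem, and every limit point costs at most $\langle\mathbf P_s,\mathbf C\rangle$. Let $s\to0$ and use uniqueness. ∎

Fix $d$. Let $\mathcal A(n,h)$ be the closure of the set of solutions of (SEA) at level $h$, over all $n$-point datasets in $\mathbb R^d$ with squared Euclidean cost. For $a>1$, let $g_n(a)$ be the entropy of the $n$-vector $(a,1,\dots,1)/(a+n-1)$. As $a$ increases from $1$ to $\infty$, $g_n(a)$ decreases strictly from $\log n$ to $0$.

**Lemma 12 (Copies and outliers).**

*(a) If $\mathbf P\in\mathcal A(n,h)$, then the block diagonal matrix with $M$ copies of $\mathbf P$ lies in $\mathcal A(Mn,h)$.*

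*(b) If $\mathbf P\in\mathcal A(n,g_n(a))$, then*
$$\frac1{a+n}\begin{pmatrix}a&\mathbf 1^\top\\ \mathbf 1&(a+n-1)\mathbf P\end{pmatrix}\in\mathcal A\big(n+1,g_{n+1}(a)\big).$$

*Proof.* Both operations are continuous in $\mathbf P$. We may therefore assume that $\mathbf P$ is the solution for an actual dataset, with cost matrix $\mathbf C$.

(a) Take $M$ translates of the dataset and let their mutual distances tend to infinity. The block diagonal matrix is feasible and costs $M\langle\mathbf P,\mathbf C\rangle$, so the optimal entries between different copies tend to $0$. Any limit point of the solutions is block diagonal, with feasible blocks of total cost at most $M\langle\mathbf P,\mathbf C\rangle$. By uniqueness, each block equals $\mathbf P$.

(b) Add a point $x_0$ with $\|x_0\|_2^2=L\to\infty$, and let $\mathbf Q^L$ be the solution at level $h=g_{n+1}(a)$. After division by $L$, the costs between $x_0$ and the other points tend to $1$, and all other costs tend to $0$. The feasible set does not depend on $L$, so every limit point $\mathbf Q$ maximizes $Q_{00}$ over it.

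Put $\varepsilon=1/(a+n)$. The matrix with diagonal entries $a\varepsilon$ and off-diagonal entries $\varepsilon$ is feasible, hence $Q_{00}\ge a\varepsilon$. Given $Q_{00}$, the entropy of row $0$ is maximal only when its other entries are equal. This maximum equals $h$ at $Q_{00}=a\varepsilon$ and is smaller for larger $Q_{00}$. Therefore
$$\mathbf Q^L_{0:}\to(a\varepsilon,\varepsilon,\dots,\varepsilon).$$

Write the remaining block of $\mathbf Q^L$ as $\sigma\mathbf P^L$, with $\sigma=1-\varepsilon$. Given row $0$, the matrix $\mathbf P^L$ minimizes $\langle\,\cdot\,,\mathbf C\rangle$ under the remaining constraints. Since $\varphi(\sigma x)=\sigma\varphi(x)+x\varphi(\sigma)$, these are the constraints of Lemma 11 with
$$r_i=\frac{1-Q^L_{0i}}\sigma\to1,\qquad \eta_i=\frac{h-\varphi(Q^L_{0i})-r_i\varphi(\sigma)}\sigma\to g_n(a).$$
The last limit uses the identity $g_{n+1}(a)=\varphi(\varepsilon)+\varphi(\sigma)+\sigma g_n(a)$. Lemma 11 gives $\mathbf P^L\to\mathbf P$. ∎

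**Monotonicity.** Fix $0<h_0<h$ and a dataset of $n_0>e^{h_0}$ points. Let $\mathbf P^0$ be its solution at level $h_0$, and let $u$ be its number of unsaturated points. For large $M$, set
$$m=Mn_0,\qquad n=\lceil mh/h_0\rceil,$$
and define $a$ by $g_n(a)=h$.

We first show that $g_m(a)\to h_0$ as $M\to\infty$. Put $\varepsilon=1/(a+n-1)$, $\varepsilon'=1/(a+m-1)$ and $\delta=(n-1)\varepsilon$. Then
$$h=(n-1)\varphi(\varepsilon)+\varphi(1-\delta)\ge\delta\log n,$$
so $\delta\to0$ and $n\varphi(\varepsilon)\to h$. Moreover $\varepsilon\le\varepsilon'\le\varepsilon/(1-\delta)$, so $\varepsilon'/\varepsilon\to1$ and $\varphi(\varepsilon')/\varphi(\varepsilon)\to1$. As $m/n\to h_0/h$, we get
$$g_m(a)=(m-1)\varphi(\varepsilon')+\varphi\big(1-(m-1)\varepsilon'\big)\to h_0.$$

Let $\mathbf P^M$ be the solution for the original dataset at level $g_m(a)$. By Lemma 11, $\mathbf P^M\to\mathbf P^0$. Apply Lemma 12(a) with $M$ copies, and then Lemma 12(b) $n-m$ times. The result is a matrix in $\mathcal A(n,h)$. Up to order and zero entries, the row of each copy of point $i$ consists of $(\varepsilon/\varepsilon')\mathbf P^M_{i:}$ and $n-m$ entries equal to $\varepsilon$.

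The entropy of this row is an affine function of $\mathrm H(\mathbf P^M_{i:})$ with slope $\varepsilon/\varepsilon'$, and this function takes the value $g_n(a)=h$ at $g_m(a)$. The surplus of the row over $h$ is therefore
$$\frac{\varepsilon}{\varepsilon'}\big(\mathrm H(\mathbf P^M_{i:})-g_m(a)\big)\longrightarrow \mathrm H(\mathbf P^0_{i:})-h_0.$$
For large $M$, at least $Mu$ rows have a positive surplus, and $Mu/n\to(u/n_0)(h_0/h)$. Strict lower bounds on entropies pass from $\mathcal A(n,h)$ to actual datasets by continuity. Taking suprema over the original dataset gives
$$K_d(e^h)\ge K_d(e^{h_0}),\qquad h\,f_d(e^h)\ge h_0\,f_d(e^{h_0}).$$

**Numerical bounds.** The upper bounds follow from Theorem 4. The lower bounds on $K_d$ follow from Table 1 and monotonicity. The dataset $\{-1,0,1\}$ gives $f_d(e^{h_0})\ge1/3$ for every $h_0\in(0,\log3)$. Letting $h_0\to\log3$ gives the lower bound on $f_d$. ∎

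### A.6 Proof of Theorem 10

**Large stars.** Consider stars with $N\to\infty$ leaves, $u=\lfloor\theta N\rfloor$ centers and $\kappa=\kappa_N\to\kappa_\infty>1$. In (Star), take $t=z/(N\log N)$. Uniformly for $z$ in compact subsets of $(0,\infty)$,
$$Z\to1,\qquad Nt\to0,\qquad N\varphi(t/Z)\to z,\qquad N\varphi(t^\kappa/Z)\to0.$$
The entropy of a leaf row thus tends to $\theta z$, and that of a center row tends to $z$. By the intermediate value theorem, there are $z_N\to h/\theta$ for which the leaf entropy is exactly $h$. The center entropy then tends to $h/\theta>h$, so Lemma 2 applies for large $N$. The centers form a proportion tending to $\theta/(1+\theta)$, and their perplexity tends to $\xi^{1/\theta}$.

**Realizing the stars.** Rescaling $\mathbf C$ does not change the solution, so it suffices to realize these stars up to a positive factor.

For $\|x-y\|_2^p$, take the basis vectors $\mathbf e_1,\dots,\mathbf e_N$ as leaves and $\mathbf e_{N+1}/N,\dots,\mathbf e_{N+u}/N$ as centers. Then $\kappa_N\to2^{p/2-1}>1$.

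Now suppose that $c$ violates (AT) at $o$. By rational approximation, we may take $X$ uniform on a list $y_1,\dots,y_r$, with repetitions allowed. Put $\alpha=\mathbb E\,c(X,o)$ and $\alpha'=\mathbb E\,c(X,X')>2\alpha$. Then $X$ is not constant, so $r\ge2$ and $\alpha>0$. Fix $o'\ne o$ and use two kinds of features.

- For each map $\pi:[N]\to[r]$, one feature takes the value $y_{\pi(j)}$ at leaf $j$ and the value $o$ at every center.
- For each center, one feature takes the value $o'$ at that center and $o$ at all other points.

The cost is $r^N\alpha'$ between two leaves, $r^N\alpha+c(o,o')$ between a center and a leaf, and $2c(o,o')$ between two centers. Up to scale, this is a star with $\kappa_N\to\alpha'/(2\alpha)>1$.

**The general upper bound.** By (iii) and $\varphi\le1/e$, each row of $U$ has entropy at least $h-1/e$ in the columns of $V$. By symmetry, the same entries appear in the rows of $V$, whose entropies equal $h$. Therefore
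$$|U|\,(h-1/e)\le\sum_{\ell\in U}\sum_{j\in V}\varphi(P_{\ell j})\le(n-|U|)\,h,$$
which gives $|U|/n\le h/(2h-1/e)$. ∎
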